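# Markovian Pandora's Box on Forests under Any Arrival Order

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Markovian Pandora's Box problem on a rooted forest, a box can be opened only after its parent, and its state depends on the parent's state through a known transition. The optimal strategy relies on choosing the order of exploration. We study the problem when an adversary chooses the order. Each box must be opened or pruned for good when it arrives, and rewards already found can be recalled. We use the approximation ratio of earlier work on this problem, which scales the benchmark's reward and leaves its cost unchanged.

We give a deterministic polynomial-time strategy with ratio $(1-o(1))/\ln h$ against every fully adaptive strategy, where $h\le\log_2 n$ is the Strahler number of the $n$-box forest. The ratio is constant for bounded $h$, and it also holds when the $m$ best rewards are kept. For a single selection, we prove a matching bound on every forest as $h\to\infty$. This bound applies to all depth-first strategies. The optimal ratio over $n$-box forests and adversarial orders is therefore $(1+o(1))/\ln\ln n$. Without pruning, even the best fixed order can have ratio $O(1/\sqrt n)$.

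## 1 Introduction

The Pandora's Box problem [Wei79] models search with costly information. A decision maker pays to open boxes with random rewards and keeps the best reward found. Yang, Zhang, Morgenstern and Xu [YZMX25a] introduced a Markovian version, motivated by model training. A box is a checkpoint, it can be computed only from its parent, and the parent's quality predicts its own. On forests, they show that it is optimal to open the available box of highest *generalized reservation value* (GRV).

This strategy is fully adaptive. It runs one job at a time, may switch branches after every observation, and may return to any checkpoint it has produced. In practice the order is often dictated by something else. Parallel hardware favors processing a level at a time, limited memory favors depth-first search, and a shared cluster has its own scheduler.

**The Value of Adaptivity.** Yang et al. ask how much is lost by less adaptive strategies. They state that a non-adaptive strategy attains ratio $1/2$ on forests, by transferring a theorem of [BFLL20] from independent rewards. The transfer fails (Lem. 2.4). An observation may reveal that a whole branch is worthless, and a strategy must then be able to skip that branch. We therefore separate two powers of a fully adaptive strategy, *ordering* boxes and *pruning* them, and ask what pruning achieves alone.

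**Online Markovian Pandora's Box.** We give the order to an adversary, who may interleave different branches and react to everything observed. The strategy only decides whether to open the arriving box or to discard its subtree. The difficulty is that the surviving boxes form a branching population. If too few are kept, it dies out before reaching a reward. If too many are kept, the cost grows exponentially. This choice recurs at every level, so small losses can compound.

### 1.1 Results

The relevant parameter is the *Strahler number* $h$ of the forest (Def. 2.5), the height of the tallest complete binary tree that embeds in it. A collection of lines has $h=0$, and every forest has $h\le\log_2 n$. We write $\mathrm{Rew}$ for the sum of the $m$ largest rewards found and $\mathrm{Cost}$ for the total cost paid. The problem of [YZMX25a] is the case $m=1$.

#### 1.1.1 Any Order: Approximation via Rising Thresholds

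**Theorem 1.1 (Online Strategy for Forests).** *Consider a Markovian Pandora's Box with known distributions on a rooted forest of Strahler number $h$, and any $m\ge1$. There is a deterministic polynomial-time online strategy $\pi$ such that, for every scheduler and every fully adaptive strategy $\hat\pi$,*

$$\mathbb E[\mathrm{Rew}(\pi)-\mathrm{Cost}(\pi)]\ \ge\ \frac1K\,\mathbb E[\mathrm{Rew}(\hat\pi)]-\mathbb E[\mathrm{Cost}(\hat\pi)],$$

*where $K=\ln(h+3)+3\ln\ln(h+3)+O(1)$ depends only on $h$.*

In particular $K\le(1+o(1))\ln\ln n$, whatever the depth, the degrees and the range of the rewards. We assume neither static transitions nor mixing. For $m>1$, we know of no earlier approximation on Markov forests, even for strategies that control the order.

Since every order works, the order can be chosen to save another resource.

**Corollary 1.2 (Few Rounds or Few Checkpoints).** *In the setting of Thm. 1.1, ratio $1/K$ is attained by each of the following:*

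- *a strategy that opens boxes in parallel, with one round per level of the forest;*
- *a depth-first strategy in which at most $h+1$ opened boxes have a child awaiting a decision at any time.*

#### 1.1.2 Depth-First Orders: A Matching Bound via Critical Branching

**Theorem 1.3 (Lower Bound for Every Forest).** *Let $m=1$. On every rooted forest of Strahler number $h$, there is an instance with two states and costs in $\{0,1\}$ on which every depth-first strategy has ratio at most $(1+o(1))/\ln h$, as $h\to\infty$. This includes strategies that order the children of each box adaptively.*

A scheduler can force the search to be depth-first. So for $m=1$, the two theorems determine the worst-case online ratio of each forest, including the leading constant: it is $(1+o(1))/\ln h$. A family of forests admits a constant ratio exactly when its Strahler numbers are bounded. Over all $n$-box forests the ratio is $(1+o(1))/\ln\ln n$, with complete binary trees as the worst case.

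### 1.2 Literature Review

**Pandora's Box on Trees.** Index rules for branching bandits go back to [Wei88, KO03]. Boodaghians et al. [BFLL20] solve Pandora's problem on forests with independent rewards, and we use their approximation ratio. Optimal rules for rewards correlated along a tree appear in [YZMX25a, YZMX25b, Zha26], and [YZMX25b] shows that recall is essential. All of these rules control the order. General correlations are studied in [CGT+20, CGMT21].

**Online and Batched Search.** Constant ratios are known when independent alternatives arrive one after another [KWW16, EHLM19], even if each is a Markov decision process [BLW25]. There, an alternative does not branch and is finished before the next one arrives. Batches of independent boxes are studied in [DKLP26]. Depth-first search on particular random trees is analyzed in [KP83, Pem09], and prior-free search in small space in [KSW86].

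**Sources of the Techniques.** Section 3 extends the capped values of [DTW03, KWW16, GJSS19] to several selections from one tree. Setting a threshold by an expected count, with slack for a Chernoff bound, is familiar from prophet inequalities [HKS07]. Maintaining a population to survive many levels is the idea of [AV94]. Our lower bound uses the known relation between stack size and depth in critical branching trees [MM03]. Its logarithm is the one in the prophet inequality for dependent variables [HK83]. The main new ingredients are the rank-dependent weights and the potential of Section 4, which remove the dependence on order and depth.

## 2 Problem Formulation

### 2.1 Online Markovian Pandora's Box

**Problem 2.1 (Markovian Pandora's Box on a Forest).** There are $n$ boxes, forming a rooted forest with edges directed away from the roots. Box $v$ has a known cost $c_v\ge0$, a hidden state $X_v$ with at most $k$ values, and a reward $R_v\ge0$ that is a known function of $X_v$.

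- **Order constraint.** A non-root box $v$ can be opened only after its parent $\mathrm{pa}(v)$. Opening $v$ costs $c_v$ and reveals $X_v$.
- **Markov property.** The states have the known joint law $\prod_v P_v(x_v\mid x_{\mathrm{pa}(v)})$. For a root, conditioning on the parent is vacuous.

A strategy $\pi$ pays $\mathrm{Cost}(\pi)$ for the boxes it opens. It earns $\mathrm{Rew}(\pi)$, the sum of their $m$ largest rewards, padded with zeros if necessary. We write $\mathrm{OPT}$ for the largest expected payoff $\mathbb E[\mathrm{Rew}-\mathrm{Cost}]$ of a fully adaptive strategy.

**Definition 2.2 (Online Strategy).** A box is *pending* if it has not yet arrived and it is a root or the child of an opened box. While some box is pending, a *scheduler* selects one to arrive. An *online strategy* must open that box immediately or *prune* it. Pruning discards the box and its descendants permanently.

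The scheduler may use the whole observed history and its own coins, but it does not see unopened states. Any fixed order that lists parents before children defines a scheduler, which selects the first pending box.

We use the following consequence of the Markov property throughout. Given the history, the subtrees of the pending boxes are independent, and the law of each depends only on the state of its opened parent.

### 2.2 Adaptivity Gap

**Definition 2.3 (Approximation Ratio [BFLL20, YZMX25a]).** A strategy $\pi$ has *ratio* $C$ if every fully adaptive $\hat\pi$ satisfies

$$\mathbb E[\mathrm{Rew}(\pi)-\mathrm{Cost}(\pi)]\ \ge\ C\,\mathbb E[\mathrm{Rew}(\hat\pi)]-\mathbb E[\mathrm{Cost}(\hat\pi)].$$

No positive fraction of $\mathrm{OPT}$ itself can be guaranteed online. In Section 5, $\mathrm{OPT}$ is positive while the best online payoff is zero.

A *partially adaptive* (PA) strategy opens boxes in a fixed order, skipping none, until an adaptive stopping time. Non-adaptive strategies are a special case.

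**Lemma 2.4 (Pruning Is Necessary).** *For $m=1$, there are instances consisting of lines of two boxes on which every PA strategy has ratio $O(1/\sqrt n)$. This holds even when all edges share one irreducible, aperiodic transition matrix.*

The proof is in Appendix A. It shows that the $1/2$-approximation statements in Section 6.3 of [YZMX25a] do not hold as stated. It does not affect their optimal fully adaptive strategy.

**Definition 2.5 (Rank, Heir, Strahler Number).** A leaf has *rank* $0$. The rank of any other box is the largest rank of its children, plus one if at least two children attain it. A child with the same rank as its parent is the parent's *heir*, and each box has at most one. The *Strahler number* $h$ is the largest rank in the forest.

The subtree of a box of rank $r$ has at least $2^r$ leaves, so $h\le\log_2 n$.

**Notations.** We write $x_+=\max\{x,0\}$ and assume without loss of generality that $m\le n$. Polynomial time means $\mathrm{poly}(n,k)$ arithmetic operations.

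## 3 Generalized Reservation Value for Multiple Selections

In this section we define the values that guide our strategy and use them to bound $\mathrm{OPT}$. We describe a multiset of nonnegative numbers by its counting function, the number $N(s)$ of entries exceeding $s$. For $t\ge0$,

$$\int_t^\infty\min\{m,N(s)\}\,ds=\sum_{y\text{ among the }m\text{ largest entries}}(y-t)_+ .\tag{1}$$

**Definition 3.1 (GRV and Capped Counts).** Working upward from the leaves, define for $s\ge0$

$$N_v^+(s)=\min\Big\{m,\ \mathbf 1[R_v>s]+\sum_{u\text{ child of }v}N_u(s)\Big\},\qquad N_v(s)=\mathbf 1[s<\sigma_v]\,N_v^+(s).$$

Here the GRV $\sigma_v$, a function of $X_{\mathrm{pa}(v)}$, is the least $\sigma\ge0$ such that

$$\int_\sigma^\infty\mathbb E[N_v^+(s)\mid X_{\mathrm{pa}(v)}]\,ds\ \le\ c_v.\tag{2}$$

By continuity, (2) is an equality at $\sigma_v$ whenever $\sigma_v>0$. The counts $N_v$ and $N_v^+$ are random, because they depend on hidden states. They are nonincreasing, right-continuous step functions of bounded support, with values in $\{0,\dots,m\}$. For $m=1$, $\sigma_v$ is the usual GRV, truncated at zero.

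**Lemma 3.2 (Upper Bound on the Optimum).**

$$\mathrm{OPT}\ \le\ U:=\int_0^\infty\mathbb E\Big[\min\Big\{m,\sum_{v\text{ root}}N_v(s)\Big\}\Big]ds .$$

*Proof.* Fix a fully adaptive strategy. Let $O$ be the current set of opened boxes, and let $\partial O$ be the set of boxes that may be opened next. Define

$$V=\int_0^\infty\mathbb E\Big[\min\Big\{m,\ \sum_{v\in O}\mathbf 1[R_v>s]+\sum_{v\in\partial O}N_v(s)\Big\}\ \Big|\ \text{history}\Big]ds .$$

Initially $V=U$, and at the end $V\ge\mathrm{Rew}$ by (1). Inside the minimum, opening $v$ has the same effect as replacing $N_v$ by $N_v^+$. So it increases $V$ in expectation by at most $\int_0^\infty\mathbb E[N_v^+(s)-N_v(s)\mid X_{\mathrm{pa}(v)}]\,ds\le c_v$. Summing over the steps gives $\mathbb E[\mathrm{Rew}]\le U+\mathbb E[\mathrm{Cost}]$. ∎

**Lemma 3.3 (Computing the GRV).** *All values $\sigma_v$ and all functions $s\mapsto\mathbb E[N_v(s)\mid X_{\mathrm{pa}(v)}]$ can be computed in polynomial time.*

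*Proof.* We compute the conditional law of $N_v(s)$ as a step function of $s$. Every breakpoint is a possible reward or a possible GRV, so there are at most $2nk$ of them. Given $X_v$, the counts of the children are independent. Thus for each $s$, the law of $N_v^+(s)$ is a convolution truncated at $m$. We average it over $X_v$ and solve the piecewise linear inequality (2). ∎

## 4 Online Approximation for Forest

In this section we prove Thm. 1.1. The strategy maintains a *bar* $\lambda$ and opens every arriving box whose weighted GRV exceeds it. When the expected number of values above the bar reaches about $m\ln h$, the bar rises. Each rise risks pruning too much. To keep these risks summable, the bar never falls and always rises by at least a factor $\rho$ slightly larger than one.

Such a jump can overshoot the boxes that triggered it. We therefore let those boxes and their successive heirs keep a slightly lower personal threshold. Their other children face the full bar, but receive an extra factor $\rho$ in weight. Boxes with a lower threshold cannot multiply between raises, and a path gains weight only when its rank drops.

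### 4.1 Algorithm for Arbitrary Order

Set

$$\delta=\frac1{\lceil2\ln(h+3)\rceil},\qquad \rho=1+\frac{\delta}{h+2}.$$

Let $\Lambda$ be the least positive integer with $\Lambda e^{1-\Lambda}\le\delta^2/(h+3)$, and put

$$B=m(\Lambda+1),\qquad K=\frac{\Lambda+1}{(1-\delta)^2}.$$

Both $\Lambda$ and $K$ equal $\ln(h+3)+3\ln\ln(h+3)+O(1)$. For lines, $K=18$. Since $\rho/(\rho-1)\le(h+3)/\delta$, these choices give

$$\rho^{h+2}\le e^\delta\le\frac1{1-\delta},\qquad \Lambda e^{1-\Lambda}\,\frac{\rho}{\rho-1}\le\delta.\tag{3}$$

**Definition 4.1 (Pool).** The *pool* has one item for each pending box and one for each reward found so far.

- A pending box $v$ has weight $w_v=\rho^{\,h-\mathrm{rank}(v)}$ and count $Q_v(s)=N_v(s/w_v)$.
- A reward $R$ has weight $W=\rho^{h+1}$ and count $\mathbf 1[WR>s]$.

For an item $i$ with count $Q_i$, let $q_i(s)=\mathbb E[Q_i(s)\mid\text{history}]$. The *height* of the pool is $H(s)=\sum_i q_i(s)$.

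The function $q_i$ does not change while $i$ is in the pool, and Lem. 3.3 computes it. Each item also carries a threshold $t_i$.

> **Algorithm 1: Rising Thresholds**
>
> 1. Set $\lambda\gets0$. Put the roots in the pool, each with threshold $0$.
> 2. If $H(\lambda)\ge m\Lambda$, **raise** the bar:
>    - Let $\theta^+=\min\{s\ge0:H(s)<m\Lambda\}$.
>    - Choose $\theta^-\in[\max\{\lambda,\theta^+/\rho\},\,\theta^+)$ such that $H$ is constant on $[\theta^-,\theta^+)$.
>    - Set every $t_i\gets\theta^+$. Then lower the thresholds to $\theta^-$, one at a time, until $\sum_i q_i(t_i)\ge m\Lambda$.
>    - Set $\lambda\gets\rho\theta^-$.
> 3. If no box is pending, return the $m$ best rewards. Otherwise, let $v$ be the arriving box and remove it from the pool.
> 4. If $w_v\sigma_v\le t_v$, **prune** $v$. Otherwise **open** $v$ and add its reward and its children to the pool. The heir of $v$, if any, gets threshold $t_v$. Every other new item gets threshold $\lambda$.
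> 5. Go to step 2.

**Lemma 4.2 (Properties of the Thresholds).** *The algorithm is well defined and satisfies the following.*

1. *Whenever a box arrives, $H(\lambda)<m\Lambda$.*
2. *Outside step 2, every item has $\lambda/\rho\le t_i\le\lambda$.*
3. *Just after a raise, $m\Lambda\le\sum_i q_i(t_i)\le B$, and the new bar is at least $\rho$ times the old one.*

*Proof.* The height $H$ is a nonincreasing, right-continuous step function of bounded support. So in a raise, $\theta^+$ exists and exceeds the old bar, and a suitable $\theta^-$ exists.

We have $H(\theta^+)<m\Lambda\le H(\theta^-)$, and lowering one threshold adds at most $m$ to the sum. Together with $\theta^-\ge\lambda$, this gives (3) of the lemma. The new bar $\rho\theta^-$ is at least $\theta^+$. This gives the first two properties after a raise, and step 4 preserves the second. If step 2 makes no raise, the first property holds by its test. ∎

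### 4.2 Potential Function

We charge the opening costs to the potential

$$\Psi=B\lambda+\int_\lambda^\infty\min\{H(s),B\}\,ds-D,\qquad D=\sum_i\int_{t_i}^{\lambda}\big(q_i(t_i)-q_i(s)\big)\,ds\ \ge0 .$$

The term $D$ reserves the amount that items with a lower threshold may spend below the bar.

**Lemma 4.3 (The Potential Pays for the Costs).** *Raising and pruning never decrease $\Psi$. Opening $v$ increases $\Psi$ by at least $c_v$ in conditional expectation.*

*Proof.* **Raising.** Let the bar move from $\lambda$ to $\lambda'$. The $q_i$ are nonincreasing and their sum is constant on $[\theta^-,\theta^+)$, so each is constant there. Hence the new value of $D$ is

$$\int_{\theta^+}^{\lambda'}\Big(\sum_i q_i(t_i)-H(s)\Big)ds\ \le\ \int_{\lambda}^{\lambda'}\big(B-\min\{H(s),B\}\big)\,ds .$$

The right side is exactly the increase in the first two terms of $\Psi$. The old value of $D$ was nonnegative, so $\Psi$ does not decrease.

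**Pruning.** A pruned box has $Q_v(s)=0$ for all $s\ge t_v$, so it contributes nothing to $\Psi$.

**Opening.** Write $w=w_v$ and $t=t_v$, so that $t<w\sigma_v$. Let $A(s)$ be the count of the heir, or zero if there is none. Let

$$L(s)=\mathbf 1[wR_v>s]+\sum_{u\text{ non-heir child of }v}N_u(s/w).$$

Then $N_v^+(s/w)=\min\{m,A(s)+L(s)\}$. Denote by $a(s)$ and $q^+(s)$ the expectations of $A(s)$ and $N_v^+(s/w)$ given the history before $v$ is opened.

Every new item other than the heir has weight at least $\rho w$. For $s\ge\lambda$, Lem. 4.2 gives $s-s/\rho\ge\lambda-\lambda/\rho\ge\lambda-t$. So at such $s$, the counts of the new items sum to at least

$$A(s)+L(s/\rho)\ \ge\ A(s)+L(s-\lambda+t).$$

We claim that for every realization,

$$\int_\lambda^\infty\min\{m,A(s)+L(s-\lambda+t)\}\,ds+\int_t^\lambda A(s)\,ds\ \ge\ \int_t^\infty\min\{m,A(s)+L(s)\}\,ds.\tag{4}$$

View $A$ and $L$ as counting functions of two multisets. By (1), the right side is the sum of $(y-t)_+$ over the $m$ largest entries of their union. We bound the left side from below using those same entries. An entry $y$ of $L$ is shifted up by $\lambda-t$, so it contributes $(y-t)_+$ to the first integral. An entry $y$ of $A$ contributes $(y-\lambda)_+$ to the first integral and $(\min\{y,\lambda\}-t)_+$ to the second, for a total of $(y-t)_+$. This proves (4).

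For $s\ge\lambda$, the height before the step is below $B-m$. Thus $\min\{H(s),B\}$ changes by at least $\min\{m,\sum_{i\text{ new}}q_i(s)\}-q_v(s)$. By Jensen's inequality and (4), the expected change in the middle term of $\Psi$ is at least

$$\int_t^\infty q^+(s)\,ds-\int_t^\lambda a(s)\,ds-\int_\lambda^\infty q_v(s)\,ds.\tag{5}$$

Among the new items, only the heir can contribute to $D$. Since $A\le m$ and $t<w\sigma_v$, we have $a(t)\le q^+(t)=q_v(t)$. So the expected change in $D$ is

$$\int_t^\lambda\big(a(t)-a(s)-q_v(t)+q_v(s)\big)\,ds\ \le\ \int_t^\lambda\big(q_v(s)-a(s)\big)\,ds.\tag{6}$$

Subtracting (6) from (5), the expected change in $\Psi$ is at least

$$\int_t^\infty\big(q^+(s)-q_v(s)\big)\,ds=w\int_{\sigma_v}^\infty\mathbb E[N_v^+(s)\mid X_{\mathrm{pa}(v)}]\,ds=wc_v\ge c_v .$$

The last equality uses $\sigma_v>0$. ∎

### 4.3 Correctness and Running Time Analysis

We next show that the rewards found justify the final bar. Let $\lambda^*$ be that bar, and let $R_{(1)}\ge\dots\ge R_{(m)}$ be the best rewards found, padded with zeros. Define

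$$Z=\sum_{j=1}^m\max\{\lambda^*,\,WR_{(j)}\}.$$

**Lemma 4.4 (The Rewards Reach the Bar).** $\mathbb E[Z]\le\mathbb E[\mathrm{Rew}]/(1-\delta)^2$.

*Proof.* Consider $S=\sum_i Q_i(t_i)$, which depends on hidden states. We first show that in every realization, $S$ does not decrease between raises.

Pruning removes a zero term. Opening $v$ removes the term

$$N_v(x)\le\mathbf 1[R_v>x]+\sum_{u\text{ child of }v}N_u(x),\qquad x=t_v/w_v .$$

For the heir, threshold divided by weight equals $x$. For every other new item it is at most $\lambda/(\rho w_v)\le x$. So the new terms sum to at least the removed one.

Now condition on the history just after a raise. Then $S/m$ is a sum of independent $[0,1]$-valued variables, and $\mathbb E[S/m]\ge\Lambda$. Using $\Lambda^{-y}\le1-(1-1/\Lambda)y$ for $y\in[0,1]$, we get

$$\Pr[S<m]\le\Lambda\,\mathbb E[\Lambda^{-S/m}]\le\Lambda e^{1-\Lambda}.$$

Call a raise *unlucky* if $S<m$ just after it. Suppose the last raise is not unlucky. Then $S\ge m$ at the end, when the pool contains only rewards. So $WR_{(m)}>\lambda^*/\rho$, which gives $Z\le\rho W\cdot\mathrm{Rew}$. The same bound holds if there is no raise, since then $\lambda^*=0$. In every case $Z\le W\cdot\mathrm{Rew}+m\lambda^*$. Writing $\lambda_j$ for the bar after the $j$-th raise, we obtain

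$$Z\le\rho W\cdot\mathrm{Rew}+m\sum_j\lambda_j\,\mathbf 1[\text{raise }j\text{ is unlucky}].$$

Each $\lambda_j$ is determined by the history at its raise. By Lem. 4.2, $\sum_j\lambda_j\le\lambda^*\rho/(\rho-1)$. Taking expectations and using (3),

$$\mathbb E[Z]\le\frac{\mathbb E[\mathrm{Rew}]}{1-\delta}+\delta\,\mathbb E[m\lambda^*]\le\frac{\mathbb E[\mathrm{Rew}]}{1-\delta}+\delta\,\mathbb E[Z].$$

Rearranging proves the lemma. ∎

**Theorem 4.5 (Guarantee of Rising Thresholds).** *Algorithm 1 runs in polynomial time. Under every scheduler,*

$$K\,\mathbb E[\mathrm{Rew}]-\mathbb E[\mathrm{Cost}]\ge\mathrm{OPT}\qquad\text{and}\qquad\mathbb E[\mathrm{Rew}]\ge(1-\delta)^2\,\mathrm{OPT}.$$

*Proof.* There are at most $n$ arrivals and $n+1$ raises, so the running time follows from Lem. 3.3.

Initially $\lambda=D=0$. All weights are at least one and $B\ge m$, so Jensen's inequality gives $\Psi\ge U$. At the end, $H$ counts the weighted rewards found. Since $\min\{H,B\}\le(\Lambda+1)\min\{H,m\}$, identity (1) gives $\Psi\le(\Lambda+1)Z$. Summing Lem. 4.3 over the steps and applying Lem. 4.4,

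$$U+\mathbb E[\mathrm{Cost}]\le(\Lambda+1)\,\mathbb E[Z]\le K\,\mathbb E[\mathrm{Rew}].$$

The first inequality now follows from Lem. 3.2.

For the second, fix a realization and any $s\ge\lambda^*$. No threshold ever exceeds $s$, so pruning removes only zero terms from $\sum_iQ_i(s)$. Opening $v$ does not decrease this sum, because the new items have weight at least $w_v$. Hence at the end $H(s)\ge\sum_{v\text{ root}}N_v(s)$. Since $Z=m\lambda^*+\int_{\lambda^*}^\infty\min\{m,H(s)\}\,ds$, it follows that $\mathbb E[Z]\ge U$. Lem. 3.2 and Lem. 4.4 complete the proof. ∎

*Proof of Thm. 1.1.* Run Algorithm 1 with the GRVs computed for the costs $Kc_v$. By Thm. 4.5 for that instance, every $\hat\pi$ satisfies

$$K\,\mathbb E[\mathrm{Rew}(\pi)]-K\,\mathbb E[\mathrm{Cost}(\pi)]\ge\mathbb E[\mathrm{Rew}(\hat\pi)]-K\,\mathbb E[\mathrm{Cost}(\hat\pi)],$$

where $\mathrm{Cost}$ refers to the original costs. Divide by $K$. ∎

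Cor. 1.2 is proved in Appendix B.

## 5 Lower Bound for Depth-First Search

In this section $m=1$. We first construct one hard tree, and then embed it in every forest of large Strahler number.

**Definition 5.1 (Depth-First Strategy).** A strategy is *depth-first* if, for every box $v$, the boxes it opens in the subtree of $v$ are opened consecutively.

An online strategy facing a preorder of the forest is depth-first. So is any strategy that chooses among children adaptively but never returns to a subtree it has left.

### 5.1 Hard Instance

Let $T$ be large, and set $F=\lceil\ln^3T\rceil$, $\beta=\ln^2T$ and $\varepsilon=1/\ln T$. The instance $J_T$ is a tree with depths $0,\dots,T$.

- **Boxes.** Each box is *paid*, with cost $1$, or *free*, with cost $0$. The root is paid. Every box of depth less than $T$ has one paid child. It also has $F$ free children if it is paid, and two free children, *left* and *right*, if it is free.
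- **States.** Each box is *live* or *dead*. The root is live, and the children of a dead box are dead. The paid child of a live box is live. Each free child of a live box is live independently with probability $1/2$.
- **Rewards.** A live box of depth $T$ has reward
$$u=\frac{(1/2-\varepsilon)T}{F+\beta+2}=(1-o(1))\frac{T}{2F}.$$
All other rewards are zero.

The *cluster* of a paid box $z$ consists of $z$ and the free boxes whose nearest paid ancestor is $z$. The live free boxes of a cluster form critical branching processes. A fully adaptive strategy can survey a whole cluster and then continue from its deepest live box. A depth-first strategy must decide where to continue while the survey is still in progress.

**Lemma 5.2 (Fully Adaptive Search).** *Some fully adaptive strategy on $J_T$ always finds reward $u$, at expected cost at most $(1+o(1))\,T/(2F\ln T)$.*

*Proof.* Start at the root. After opening a paid box, open its whole cluster. Stop if it contains a live box of depth $T$. Otherwise open the paid child of a deepest live box in the cluster, and repeat.

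We couple this process with the same process on the tree without a depth limit. There, let $Y$ be the depth of the deepest live box of a cluster, measured from its paid box. Then $\Pr[Y\ge j]=1-(1-a_j)^F$, where

$$a_1=\tfrac12,\qquad a_{j+1}=\tfrac12\big(1-(1-a_j)^2\big).$$

The recursion gives $1/a_{j+1}=1/a_j+1/(2-a_j)$. Hence $a_j\le2/j$ and $ja_j\to2$. For $j\ge F^2$ we have $Fa_j\le2/F$, so $\Pr[Y\ge j]=(2-o(1))F/j$ uniformly over such $j$. With $M=\lfloor T/\ln T\rfloor$,

$$\mu:=\mathbb E[1+\min\{Y,M\}]\ge(2-o(1))F\ln(M/F^2)=(2-o(1))F\ln T .$$

Successive clusters give independent copies $Y_1,Y_2,\dots$ of $Y$. The cost is at most the first $\tau$ with $\sum_{i\le\tau}(1+\min\{Y_i,M\})>T$. By Wald's identity, $\mu\,\mathbb E[\tau]\le T+M+1$, which proves the lemma. ∎

**Lemma 5.3 (Depth-First Search).** *For large $T$, every depth-first strategy on $J_T$ has expected payoff at most zero.*

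*Proof.* We may assume that the strategy never opens a child of a dead box, and that it stops on finding reward $u$. Call the latter event *success*.

We may also assume that it opens a right child only after opening the left sibling. Indeed, until one of the two is opened, their subtrees are independent and identically distributed. Exchanging their names at that moment does not change the law of the payoff.

Let $\Gamma$ be the number of unopened free boxes whose parent is opened and live. Opening a free box removes one such box and, with probability $1/2$, adds at most two. Opening a paid box adds at most $F$. So at the end,

$$\mathbb E[\Gamma]\le F\,\mathbb E[\mathrm{Cost}].\tag{7}$$

On success, consider the path from the root to the reward. Once the strategy opened a left child on this path, it stayed in that child's subtree until the end. The right sibling is therefore unopened. Thus $\Gamma$ is at least the number of left children on the path.

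We now show that this number is large. Call a cluster *bad* if, for some $j$, it has a live box at distance $j+1$ from its paid box whose path from the paid box contains fewer than $(1/2-\varepsilon)j-\beta$ left children. This requires $j\ge1$. There are at most $F2^j$ boxes at that distance, and each is live with probability $2^{-j-1}$ when the paid box is live. By Hoeffding's inequality, the fraction of them with too few left children is at most

$$\exp\big(-2(\varepsilon j+\beta)^2/j\big)\le e^{-8\varepsilon\beta}=T^{-8}.$$

So, given the history when a paid box is opened, its cluster is bad with probability at most $FT^{-7}\le1/T$. Let $\mathrm{Bad}$ be the number of opened paid boxes with a bad cluster. Then

$$T\,\mathbb E[\mathrm{Bad}]\le\mathbb E[\mathrm{Cost}].\tag{8}$$

Split the path to the reward into one segment per cluster. There are at most $\mathrm{Cost}$ segments, with $T+1$ boxes in total. A segment of $\ell$ boxes has at least $(1/2-\varepsilon)\ell-\beta-1$ left children if its cluster is not bad. In any case it has at least $(1/2-\varepsilon)\ell-T$, since this quantity is negative. Therefore, in every realization,

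$$\Gamma+(\beta+1)\,\mathrm{Cost}+T\cdot\mathrm{Bad}\ \ge\ (1/2-\varepsilon)\,T\cdot\mathbf 1[\text{success}].$$

Taking expectations and using (7) and (8), we get $(F+\beta+2)\,\mathbb E[\mathrm{Cost}]\ge(1/2-\varepsilon)T\Pr[\text{success}]$. By the choice of $u$, this says $\mathbb E[\mathrm{Cost}]\ge\mathbb E[\mathrm{Rew}]$. ∎

### 5.2 Extension to Every Forest

*Proof of Thm. 1.3.* Let $G$ have Strahler number $h$. Following heirs from a box of rank $r\ge1$ leads to a box with two children of rank $r-1$. By induction, for $1\le g\le r$, a box of rank $r$ has $2^g$ proper descendants of rank $r-g$, none an ancestor of another.

Take $T=\lfloor h/\ln h\rfloor$ and $g=\lceil\log_2(F+1)\rceil$, so that $Tg\le h$ for large $h$. Map the root of $J_T$ to a box of rank $h$. Recursively, map the children of each box to distinct descendants of its image, chosen as above.

Give each image the cost, reward and transition of its original, with the image of the root always live. Every other box of $G$ has cost zero and reward zero, and copies its parent's state. Unmapped roots are live.

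The unmapped boxes cost nothing and reveal nothing new. So every strategy on $J_T$ can be run on $G$. Conversely, every depth-first strategy on $G$ induces one on $J_T$ with the same payoff. If a depth-first strategy has ratio $C$, then Lem. 5.2 and Lem. 5.3 give

$$0\ \ge\ Cu-(1+o(1))\frac{T}{2F\ln T}.$$

Hence $C\le(1+o(1))/\ln T=(1+o(1))/\ln h$. ∎

In [YZMX25a], the state of a box is its reward. To match this convention, replace the zero rewards of live boxes by an arbitrarily small $\xi>0$. Every payoff changes by at most $\xi$, so the bound is unaffected.

## 6 Conclusions

For a single selection on a Markov forest, giving up all control of the order costs a factor $(1+o(1))\ln h$ in the worst case, in the sense of Def. 2.3. This factor is at most $(1+o(1))\ln\ln n$, while giving up pruning as well can cost a polynomial factor. One polynomial-time rule attains the bound under every scheduler and for any number of selections.

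Our lower bound covers adversarial orders and all depth-first orders. It leaves open whether an order designed for the instance, and not depth-first, can achieve a constant ratio with pruning.

## A More Details from Problem Formulation

*Proof of Lem. 2.4.* Take $\nu\ge2$ independent lines of two boxes, so that $n=2\nu$. The first box of each line costs nothing. Its reward is $1$ with probability $1/\nu$, and $0$ otherwise. The second box costs $1$. Its reward is $\sqrt\nu$ if the first reward is $1$, and $0$ otherwise.

A fully adaptive strategy opens all the first boxes. If one has reward $1$, it opens that box's child. Its expected reward is $p\sqrt\nu$ and its expected cost is $p$, where $p=1-(1-1/\nu)^\nu\ge1/2$.

To reach the $j$-th second box in its order, a PA strategy must pay $j$. That box has reward $\sqrt\nu$ with probability $1/\nu$. So even if it knew all rewards when deciding to stop, its expected payoff would be at most

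$$1+\frac1\nu\sum_{j\ge1}(\sqrt\nu-j)_+\le\frac32 .$$

Ratio $C$ therefore requires $p(C\sqrt\nu-1)\le3/2$, which gives $C\le4/\sqrt\nu$.

All edges use the transition $0\mapsto0$, $1\mapsto\sqrt\nu$, $\sqrt\nu\mapsto\sqrt\nu$. Mixing it with the uniform transition, with small positive weight, makes it irreducible and aperiodic. As the weight tends to zero, the expected rewards and costs of all strategies converge uniformly. So $C\le5/\sqrt\nu$ for a sufficiently small weight. ∎

## B More Details from Online Approximation

*Proof of Cor. 1.2.* **Rounds.** Immediately above each box $v$, insert a *ticket* $v'$. The ticket has cost $c_v$ and reward zero, and it copies the state of $\mathrm{pa}(v)$. The ticket of a root has a constant state. Set the cost of $v$ to zero. The Strahler number is unchanged, and every original strategy can be run on the new instance with the same reward and cost.

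Apply Thm. 1.1 with the order that proceeds level by level, listing all tickets of a level before its original boxes. Tickets reveal nothing new, so the set of tickets bought at a level is determined by observations at earlier levels. We can therefore open the corresponding boxes in one round. If the simulated strategy buys $v'$ and then prunes $v$, we ignore the state of $v$. The real cost equals the simulated cost, and the real reward is at least the simulated reward.

**Checkpoints.** Apply Thm. 1.1 with a preorder that lists every heir last among its siblings. Suppose that two opened boxes $v_1$ and $v_2$ both have a pending child, and that $v_1$ was opened first. In the preorder, $v_2$ lies between $v_1$ and a pending child of $v_1$. So $v_2$ belongs to the subtree of an earlier child of $v_1$, which is not the heir. Hence $\mathrm{rank}(v_2)<\mathrm{rank}(v_1)$. All opened boxes with a pending child thus have distinct ranks, and there are at most $h+1$ of them. ∎
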